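# Coupling edge models for drift-diffusion on metric graphs: graph-independent error bounds and the small-diffusion rate for concave fluxes

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove error bounds for solving nonlinear drift-diffusion equations on metric graphs by coupling single-edge models. The constants depend neither on the number of edges nor on the diffusion $\varepsilon\in(0,1]$. We assume uniformly concave fluxes such as $\nu_e\rho(1-\rho)$, bounded degrees, edge lengths bounded above and below, a finite time horizon, and boundary rates of bounded variation. The initial density is any measurable function with values in $[0,1]$.

The coupling unknowns are vertex densities that are constant on each of about $m\log m$ time slabs. A time-integrated Kirchhoff loss controls the $L^1$ error on every edge. An explicit local choice of the unknowns, independent of $\varepsilon$, has error $O(1/m+m\varepsilon)$ up to logarithms. It follows that at positive times the solution converges as $\varepsilon\to0$ at the rate $\sqrt\varepsilon\,\log^{3/2}(1/\varepsilon)$, and the exponent $1/2$ is optimal. The key step is a bound on the total variation in time of each flux at a junction.

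## 1 Introduction

Transport with limited capacity on a network, such as road traffic or cargo moving along cell filaments, is commonly modelled by a drift-diffusion equation on each edge of a metric graph. Blechschmidt et al. (2025) proposed to solve such problems in a Lego-like way. Operator networks are trained once for single edges and are then joined on any graph by minimizing a loss at the vertices. Their experiments reach about a thousand edges, and they argue informally that accuracy at the vertices suffices for accuracy everywhere.

Three questions remain. Does the error stay bounded as the graph grows? How many coupling parameters does a vertex need? And what happens when the diffusion $\varepsilon$ is small, as it is in applications? In that regime, energy estimates produce constants of size $\exp(CT/\varepsilon)$.

The last question is also a problem in the theory of conservation laws. On the line, vanishing viscosity converges at the rate $\sqrt\varepsilon$ for data of bounded variation (Kuznetsov, 1976). At a junction, Coclite & Garavello (2010) proved compactness and Andreianov et al. (2017) identified the limit, both without a rate. Rates are available for linear transport on networks (Egger & Philippi, 2021) and for some numerical methods on a line with discontinuous flux (Badwaik & Ruf, 2020; Ghoshal & Towers, 2025). These results do not cover non-monotone fluxes at a general junction. Kuznetsov's argument fails there, because translation invariance is lost and the total variation of the density can blow up (Adimurthi et al., 2011).

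In this paper we treat the three questions together. The decomposition into edges is both the object of study and the method of proof. Under Assumption 2.1 we obtain the following results.

- **An error bound from the vertex loss.** For all $\varepsilon\in(0,1]$ and all piecewise constant vertex densities, a Kirchhoff loss controls the error on every edge. A suitable choice of these densities converges uniformly in $\varepsilon$ and in the graph (Theorem 4.1).
- **Coupling without optimization.** Solving one scalar equation per vertex and time slab gives first-order accuracy in $1/m$, up to logarithms, simultaneously for all $\varepsilon\le m^{-2}$ (Theorem 4.2).
- **The small-diffusion rate.** Kuznetsov's exponent $1/2$ holds on networks, up to a logarithm, with no regularity of the initial density. The limiting vertex fluxes have bounded variation at positive times (Theorem 5.1). The exponent cannot be improved (Proposition 5.2).

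Several ingredients come from earlier work. Andreianov et al. (2017) describe a junction by one Dirichlet value shared by all its edges. Cumulative counts and the queue formula are due to Newell (1993) and Daganzo (2005), and our explicit coupling is a variant of the link transmission model (Yperman, 2007). We double the time variable as in Kruzhkov (1970), and we interpolate with Oleinik's one-sided bound in the spirit of Nessyahu & Tadmor (1992). Errors of order $\varepsilon\log(1/\varepsilon)$ are known for uniformly convex Hamilton–Jacobi equations without boundary (Chaintron & Daudin, 2025; Cirant & Goffi, 2025). We prove the version with boundary conditions that we need. The main new ingredient is the junction estimate in Lemma C.1.

## 2 Drift-diffusion equations on metric graphs

Let $(\mathcal V,\mathcal E)$ be a finite directed graph without loops, and identify each edge $e$ with $[0,\ell_e]$. A *port* $h$ is an edge together with one of its ends $x_h\in\{0,\ell_e\}$. Its normal is $n_h=-1$ at the origin and $n_h=1$ at the terminal end. We write $\bar h$ for the other port of the same edge and $H_v$ for the set of ports at the vertex $v$.

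On each edge the density solves
$$
\partial_t\rho_e+\partial_xJ_e=0,\qquad J_e=-\varepsilon\,\partial_x\rho_e+f_e(\rho_e),\qquad \rho_e(0,\cdot)=\rho_e^{\rm init}. \tag{1}
$$
It is continuous at the vertices, where it satisfies
$$
\sum_{h\in H_v}n_hJ_h+g_v(t,\rho(t,v))=0,\qquad g_v(t,p)=\alpha_v(t)(1-p)-\beta_v(t)\,p. \tag{2}
$$
Here $J_h$ is the flux at the port $h$, and $\alpha_v,\beta_v$ are inflow and outflow rates. For $\alpha_v=\beta_v=0$ this is the Kirchhoff–Neumann condition.

**Assumption 2.1.** There is $\Lambda\ge2$ such that:

1. the final time $T$ and all vertex degrees are at most $\Lambda$, and $\Lambda^{-1}\le\ell_e\le\Lambda$;
2. each $f_e$ is smooth on $[0,1]$, with $f_e(0)=f_e(1)=0$ and $\Lambda^{-1}\le-f_e''\le\Lambda$;
3. the rates satisfy $0\le\alpha_v,\beta_v\le\Lambda$ and have total variation at most $\Lambda$ on $[0,T]$;
4. $\rho^{\rm init}$ is measurable with values in $[0,1]$.

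This assumption is in force throughout, and $C$ denotes constants that depend only on $\Lambda$. The standard choice $f_e(\rho)=\nu_e\rho(1-\rho)$ is covered when the velocities lie in a compact subset of $(0,\infty)$. We always take $0<\varepsilon\le1$ and set
$$
\eta=\varepsilon\log(3/\varepsilon).
$$

Problem (1)–(2) has a unique weak solution $\rho^\varepsilon$ with values in $[0,1]$; compare Blechschmidt et al. (2025). One extends $f_e$ by zero and uses a Galerkin scheme. The bounds follow by testing with $(\rho-1)_+$ and $\rho_-$. Testing the scheme with $t\,\partial_t\rho$ shows that $\partial_t\rho^\varepsilon$ and $\partial_x^2\rho^\varepsilon$ are square integrable on each edge away from $t=0$.

## 3 Edge models

Fix an integer $m\ge4\Lambda^3$. Call the intervals $[2^{-i}T,2^{1-i}T]$, for $1\le i\le\lceil\log_2m\rceil$, *blocks*. Divide each block into $m$ equal *slabs*, and let the remaining interval at $t=0$ be one more slab. This gives a grid
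$$
0=t_0<t_1<\dots<t_{n_\beta}=T,\qquad n_\beta=1+m\lceil\log_2m\rceil,\qquad \tau_k=t_{k+1}-t_k\le T/m.
$$
The coupling unknowns are numbers $p_v^k\in[0,1]$. We put $p_v(t)=p_v^k$ on $(t_k,t_{k+1}]$ and $p_h=p_v$ for $h\in H_v$. For the rest of this section we fix an edge and drop its index.

**The diffusive model.** Let $u^\varepsilon$ solve (1) on the edge with Dirichlet values $p_h(t)$ at both ports. It takes values in $[0,1]$ and is classical up to the ends for $t\in(t_k,t_{k+1}]$. Its *count* $N$ is defined by
$$
\partial_xN=-u^\varepsilon,\qquad \partial_tN=J,\qquad N(0,x)=N_0(x):=-\int_0^x\rho^{\rm init}.
$$
Thus
$$
\partial_tN=\varepsilon\,\partial_x^2N+f(-\partial_xN). \tag{3}
$$
The increments of $A_h(t)=N(t,x_h)$ record the mass passing through the port $h$.

**The min-plus model.** Let $\sigma$ be the maximum point of $f$, and define
$$
c(t,x)=\max_{0\le q\le1}\big(tf(q)-qx\big),\qquad (t,x)\in\mathbb R^2. \tag{4}
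$$
Since $|f'|\le\Lambda$, this function has the following properties.

- It is convex, positively homogeneous and Lipschitz. It is nondecreasing in $t$, and $-1\le\partial_xc\le0$.
- It equals $\max(-x,0)$ where $\Lambda t\le|x|$, and $c(t,0)=tf(\sigma)$ for $t\ge0$.
- Off the ray $\{t\le0,\ x=0\}$ it is $C^1$ and solves $\partial_tc=f(-\partial_xc)$.
- For $t>0$ it satisfies $\partial_x^2c\le\Lambda/t$ and $\partial_t^2c\le\Lambda^3/t$.

For continuous port counts $A=(A_h,A_{\bar h})$ put
$$
I(t,x)=\min_{0\le y\le\ell}\,[N_0(y)+c(t,x-y)],\qquad F_h(t,x)=\min_{0\le s\le T}\,[A_h(s)+c(t-s,x-x_h)],
$$
$$
\mathcal N[A]=\min\{I,F_h,F_{\bar h}\},\qquad \mathcal D_h[A](t)=\min\{I,F_{\bar h}\}(t,x_h). \tag{5}
$$
The first expression in (5) is the Lax–Hopf formula. The second is the cumulative demand or supply at $h$. If $A_{\bar h}$ is nondecreasing, only times $s\le(t-\mu)_+$ matter in $\mathcal D_h[A](t)$, where $\mu=\Lambda^{-2}$. This is because $c(t,\pm\ell)$ is constant for $t\le\mu$.

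The flux limit imposed by a vertex density $p$ is
$$
r_h(p)=f(\max\{p,\sigma\})\ \text{ if } n_h=1,\qquad r_h(p)=f(\min\{p,\sigma\})\ \text{ if } n_h=-1.
$$
Note that $n_hr_h$ is nonincreasing. The min-plus model consists of the counts
$$
\hat A_h(t)=\min_{0\le s\le t}\Big[\hat D_h(s)+\int_s^tr_h(p_h(s'))\,ds'\Big],\qquad \hat D_h=\mathcal D_h[\hat A], \tag{6}
$$
and the density $\hat u=-\partial_x\mathcal N[\hat A]\in[0,1]$. Since $\tau_k\le\mu$, these formulas determine nondecreasing functions $\hat D_h$ and $\hat A_h$ slab by slab. They satisfy $\hat A_h\le\hat D_h$, $\hat A_h(0)=N_0(x_h)$ and $\hat A_h'\le f(\sigma)$. This model does not involve $\varepsilon$.

## 4 Coupling the models

The diffusive models agree at the vertices by construction. We measure their violation of (2) by
$$
\kappa_v^k(t)=\sum_{h\in H_v}n_h\big(A_h(t)-A_h(t_k)\big)+\int_{t_k}^tg_v(s,p_v^k)\,ds,\qquad
\mathcal L(p)=\max_{v}\sum_k\ \max_{t_k\le t\le t_{k+1}}|\kappa_v^k(t)|. \tag{7}
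$$
We call $p$ *balanced* if $\kappa_v^k(t_{k+1})=0$ for all $v$ and $k$. The first result is proved in Appendix B.

**Theorem 4.1.** *Under Assumption 2.1, for all $\varepsilon\in(0,1]$ and all vertex densities $p$,*
$$
\max_{e\in\mathcal E}\ \max_{0\le t\le T}\|\rho_e^\varepsilon(t)-u_e^\varepsilon(t)\|_{L^1}\le C\Big(\mathcal L(p)+\frac{\log m}{m}+\sqrt{\frac\varepsilon m}\Big).
$$
*Balanced densities exist, and for each of them the left-hand side is at most $Cm^{-1/6}$.*

By the triangle inequality, the first estimate extends to learned edge models. Suppose their densities are within $\delta$ of $u_e^\varepsilon$ in $L^1$, and their count increments have error at most $\delta$ when summed as in (7). Then the estimate holds with their own loss and an additional term $C\delta$.

For small diffusion a much better rate is available, and no minimization is needed. For $k=0,1,\dots$ in turn, let $p_v^k$ be any solution $p\in[0,1]$ of
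$$
\sum_{h\in H_v}n_h\min\big\{\tau_k\,r_h(p),\ \hat D_h(t_{k+1})-\hat A_h(t_k)\big\}+\int_{t_k}^{t_{k+1}}g_v(t,p)\,dt=0, \tag{8}
$$
and then advance (6) by one slab. The left-hand side of (8) is continuous in $p$, nonnegative at $p=0$ and nonpositive at $p=1$, so a solution exists. Its coefficients are known from earlier slabs. The equations at different vertices therefore decouple, and the work is linear in the number of edges.

**Theorem 4.2.** *Under Assumption 2.1, let $p$ be given by (8). For all $\varepsilon\in(0,1]$, all edges $e$ and all $0<t\le T$,*
$$
\|\rho_e^\varepsilon(t)-u_e^\varepsilon(t)\|_{L^1}+\sqrt t\,\|\rho_e^\varepsilon(t)-\hat u_e(t)\|_{L^1}\le C\log m\,\Big(\frac1m+m\,\varepsilon\log\frac3\varepsilon\Big).
$$
*In particular, the right-hand side is at most $C(\log m)^2/m$ for all $\varepsilon\le m^{-2}$.*

The proof occupies Appendices C to E. The only abrupt event inside a slab is the emptying of a queue. Its flux is then passed to other edges, whose queues may empty in turn. Appendix C shows that the total size of these events is bounded. Appendix D shows that diffusion changes the counts by only $O(\eta)$ per slab. Theorem 4.1 then applies.

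## 5 The limit of small diffusion

Since $\hat u$ does not depend on $\varepsilon$, Theorem 4.2 compares any two diffusion coefficients with each other.

**Theorem 5.1.** *Under Assumption 2.1, $\rho^\varepsilon(t)$ converges in $L^1$ to a limit $\rho^0(t)$ as $\varepsilon\to0$. For every edge $e$ and $0<t\le T$,*
$$
\|\rho_e^\varepsilon(t)-\rho_e^0(t)\|_{L^1}\le C\sqrt{\frac\varepsilon t}\,\log^{3/2}\frac3\varepsilon,\qquad
\|\hat u_e(t)-\rho_e^0(t)\|_{L^1}\le C\,\frac{\log m}{m\sqrt t},
$$
*where $\hat u$ is computed from (6) and (8). At each port, the weak trace of the flux $f_e(\rho_e^0)$ has total variation at most $C(1+\log(T/t))$ on $[t,T]$.*

As a strong limit of viscous solutions, $\rho^0$ is an entropy solution on every edge. The familiar obstruction of data oscillating on the scale $\sqrt\varepsilon$ shows that the power of $\varepsilon$ is optimal.

**Proposition 5.2.** *Take one edge of length $4$, with $f(\rho)=\rho(1-\rho)$ and $\alpha=\beta=0$. There is $c_0>0$ such that, for every small $\varepsilon$, the initial density $\frac12\big(1-\sqrt\varepsilon\sin(x/\sqrt\varepsilon)\big)$ gives*
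$$
\|\rho^\varepsilon(1/2)-\rho^0(1/2)\|_{L^1}\ge c_0\sqrt\varepsilon .
$$

Both results are proved in Appendix E.

## 6 Conclusion

For uniformly concave fluxes and bounded local geometry, the error of coupling edge models on a fixed time interval does not grow with the graph or blow up as the diffusion vanishes. For small diffusion, an explicit local rule attains first order up to logarithms. The same construction shows that junctions do not lower the exponent of the vanishing viscosity rate.

We do not claim that the logarithms or the exponent $1/6$ are sharp, and first order is proved only for $\varepsilon\le m^{-2}$. Our unknowns are vertex densities, whereas Blechschmidt et al. (2025) optimize fluxes with a squared loss. The training of the edge models and the identification of parameters are not analysed here.

## A Estimates on a single edge

The following bounds do not use any boundary condition. Write $d=\min(x,\ell-x)$.

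**Lemma A.1.** *Let $u,u'\in C([0,T];L^1)$ take values in $[0,1]$ and solve (1) on the open edge with the same initial density. Let $N$ be the count of $u$. Then:*

*(a) $-\partial_xu\le C(1/t+1/d+\varepsilon/d^2)$. Hence, for $0<r\le\ell/2$,*
$$
\operatorname{TV}\big(u(t);\{d\ge r\}\big)\le C\big(1/t+\log(3\Lambda/r)+\varepsilon/r\big).
$$

*(b) $\|u(t+\delta)-u(t)\|_{L^1}\le C\big(\delta/t+\delta\log(3\Lambda/\delta)+\sqrt{\varepsilon\delta}\big)$ for $0<\delta\le t$.*

*(c) $\|u(t)-u'(t)\|_{L^1}\le C(t+\sqrt{\varepsilon t})$.*

*(d) $|N(t+\delta,x)-N(t,x)|\le C(\delta+\sqrt{\varepsilon\delta})$.*

*Proof.* (a) The function $w=-u_x$ satisfies $w_t+f'(u)w_x-\varepsilon w_{xx}\le-w^2/\Lambda$. Put
$$
b=\frac1t+\frac1x+\frac1{\ell-x}+\frac\varepsilon{x^2}+\frac\varepsilon{(\ell-x)^2}.
$$
Then $|b_t|+|b_x|+\varepsilon|b_{xx}|\le Cb^2$. A large multiple of $b$ is therefore a supersolution that is infinite on the parabolic boundary. Apply this on slightly smaller rectangles, where $w$ is bounded, and pass to the limit. The variation bound follows because $0\le u\le1$.

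(b) The function $U(s,y)=u(\varepsilon s,\varepsilon y)$ solves $U_s+f(U)_y=U_{yy}$. Interior estimates (Ladyzhenskaya et al., 1968) on cylinders of radius $\min\{1,d/\varepsilon,\sqrt{t/\varepsilon}\}$ give
$$
|u_t|\le C(1/t+\varepsilon/d^2)\qquad\text{if }\min(t,d)\le2\varepsilon .
$$
If $\min(t,d)\ge2\varepsilon$, then $U_y$ solves a linear equation with bounded coefficients on a unit cylinder. Its value and gradient at the top centre are bounded by its $L^1$ norm on the cylinder. Hence
$$
|u_t(t,x)|\le C\varepsilon^{-2}\int_{t-\varepsilon}^t\int_{x-\varepsilon}^{x+\varepsilon}|u_x|.
$$
By (a), the integral of the right-hand side over $\{d\ge\max(2\varepsilon,\delta)\}$ is at most $C(1/t+\log(3\Lambda/\delta))$. Integrate these bounds in time, and use $0\le u\le1$ on the set $\{d\le\delta+\sqrt{\varepsilon\delta}\}$.

(c) Kato's inequality for $z=|u-u'|$ reads
$$
z_t+(bz)_x\le\varepsilon z_{xx},\qquad |b|\le\max|f'|. \tag{9}
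$$
Test it with a cutoff that vanishes for $d\le r$ and equals one for $d\ge2r$. This gives $\|z(t)\|_{L^1}\le C(r+t+\varepsilon t/r)$. Take $r=\min\{\sqrt{\varepsilon t},\ell/4\}$.

(d) Average $N$ against a bump $\omega$ of mass one and width $r$, supported inside the edge near $x$. This changes $N$ by $O(r)$. The average has time derivative $\int(\varepsilon\omega'u+\omega f(u))=O(1+\varepsilon/r)$. Choose $r$ as in (c), with $\delta$ in place of $t$. ∎

## B Proof of Theorem 4.1

Put $\mathcal L_0(p)=\max_v\sum_k|\kappa_v^k(t_{k+1})|$, so that $\mathcal L_0\le\mathcal L$.

**Proposition B.1.** *For $1/m\le\theta\le1/2$,*
$$
\max_{e,t}\|\rho_e^\varepsilon(t)-u_e^\varepsilon(t)\|_{L^1}\le C\Big(\theta\log m+\sqrt{\varepsilon\theta}+\mathcal L_0(p)+\frac{\mathcal L(p)}{m\theta}\Big). \tag{10}
$$

*Proof.* We drop the superscript $\varepsilon$ and fix an edge $e_0$. Give a vertex at combinatorial distance $i$ from $e_0$ the weight $w(v)=(2\Lambda)^{-i}$. Interpolate smoothly along the edges, keeping $w$ constant near the vertices. Then
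$$
w=1\text{ on }e_0,\qquad |w_x|+|w_{xx}|\le Cw,\qquad \sum_vw(v)+\int w\le C.
$$
Define $\Phi(t,s)=\int w\,|u(t)-\rho(s)|$, with the integral taken over the graph. On slab $k$ let $K_v=\partial_t\kappa_v^k$. This function is integrable, since the fluxes are $O((t-t_k)^{-1/2})$.

*Step 1: a Kato inequality with two times.* The function $z=u(t)-\rho(s)$ is continuous on the graph. It satisfies $(\partial_t+\partial_s)z=-\partial_x(J^u(t)-J^\rho(s))$. Multiply by $w\,\mathrm{sgn}_\gamma(z)$, where $\mathrm{sgn}_\gamma(z)=\max\{-1,\min\{1,z/\gamma\}\}$, and integrate by parts.

The terms containing $\mathrm{sgn}_\gamma'$ have nonpositive upper limit as $\gamma\to0$. The terms containing $w_x$ are bounded in the limit by $\int(\varepsilon|w_{xx}|+\Lambda|w_x|)|z|$. The vertex $v$ contributes
$$
-w(v)\,\mathrm{sgn}(z(v))\,\big[K_v(t)-g_v(t,p_v(t))+g_v(s,\rho(s,v))\big].
$$
Since $g_v(s,\cdot)$ is nonincreasing, we obtain
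$$
(\partial_t+\partial_s)\Phi\le C_0\Phi+\sum_vw(v)\Big[-\mathrm{sgn}\big(p_v(t)-\rho(s,v)\big)K_v(t)+\|g_v(t,\cdot)-g_v(s,\cdot)\|_\infty\Big], \tag{11}
$$
where $C_0$ depends only on $\Lambda$.

*Step 2: one block.* Let $[a,2a]$ be a block, $b$ a grid time in it, and $\delta=\theta a$. Let $\omega\ge0$ be a smooth bump of mass one on $(0,\delta)$ with $\int|\omega'|\le C/\delta$. Multiply (11) by $\chi(t,s)=\exp(-C_0t)\,\omega(t-s)$ and integrate over $a<t<b$ and all $s$. The last term contributes at most $C\delta$, because the rates have bounded variation.

For fixed $s$, the sign in (11) is constant on each slab. We may therefore integrate by parts in $t$ before taking absolute values:
$$
\int\Big|\int_{t_k}^{t_{k+1}}\chi K_v\,dt\Big|\,ds\le|\kappa_v^k(t_{k+1})|+\frac{C\tau_k}{\delta}\max_t|\kappa_v^k(t)|.
$$
Here $\tau_k/\delta=1/(m\theta)$. By Lemma A.1(b) applied to $\rho$, replacing $\Phi(t,s)$ by $\Phi(t,t)$ at $t=a$ and $t=b$ costs at most $C(\theta+\delta\log(3\Lambda/\delta)+\sqrt{\varepsilon\delta})$. Thus the increase of $\exp(-C_0t)\Phi(t,t)$ from $a$ to $b$ is at most
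$$
C\Big(\theta+\delta\log\frac{3\Lambda}\delta+\sqrt{\varepsilon\delta}\Big)+C\sum_vw(v)\sum_{k\text{ in the block}}\Big(|\kappa_v^k(t_{k+1})|+\frac{\max_t|\kappa_v^k|}{m\theta}\Big).
$$

*Step 3: summation.* On the first slab, Lemma A.1(c) gives $\Phi(t,t)\le C(1/m+\sqrt{\varepsilon/m})$. There are $O(\log m)$ blocks, and their lengths form a geometric sequence. Summing Step 2 proves (10) on $e_0$ at grid times. Lemma A.1(b), applied to both $u$ and $\rho$, extends it to all times. ∎

*Proof of Theorem 4.1.* The first assertion is (10) with $\theta=1/m$.

We construct balanced densities slab by slab. The map $p^k\mapsto(\kappa_v^k(t_{k+1}))_v$ is continuous on $[0,1]^{\mathcal V}$. If $p_v^k=0$, then $u^\varepsilon$ attains its minimum at $v$. Hence $n_hJ_h\ge0$ for $h\in H_v$, and $\kappa_v^k(t_{k+1})\ge0$. Similarly, $\kappa_v^k(t_{k+1})\le0$ if $p_v^k=1$. The Poincaré–Miranda theorem provides a zero.

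For balanced $p$ we have $\mathcal L_0=0$. Lemma A.1(d) gives $\mathcal L\le C\sum_k(\tau_k+\sqrt{\tau_k})\le C\sqrt m$. Now take $\theta=m^{-1/3}$ in (10). ∎

## C Variation of the fluxes at a junction

We first study a system of queues $Q_h$ with arrivals $d_h$ and fluxes $j_h$, controlled by one common variable $p$.

**Lemma C.1.** *Let $H$ be a finite set with signs $n_h=\pm1$. Let $r_h:[0,1]\to[0,\Lambda]$ be continuous with $n_hr_h$ nonincreasing, and let $g^k:[0,1]\to\mathbb R$ be nonincreasing. Suppose that $Q_h^k,d_h^k\ge0$ and $p^k\in[0,1]$ satisfy, for $1\le k\le m$,*
$$
j_h^k=\min\{r_h(p^k),Q_h^k+d_h^k\},\qquad Q_h^{k+1}=Q_h^k+d_h^k-j_h^k,\qquad \sum_hn_hj_h^k+g^k(p^k)=0. \tag{12}
$$
*Put*
$$
\gamma^k=\sum_h|d_h^{k+1}-d_h^k|+\|g^{k+1}-g^k\|_\infty,\qquad B=\Lambda|H|+\sum_{k<m}\gamma^k .
$$
*Then $\sum_{k<m}|j_h^{k+1}-j_h^k|\le C_*B$ for every $h$, with an absolute constant $C_*$.*

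*Proof.* Replacing $p$ by $1-p$ and changing the signs of $n_h$ and $g^k$ exchanges the two kinds of ports. It therefore suffices to treat ports with $n_h=1$, which we call incoming.

Define the *excess*
$$
z_h^k(\lambda)=\min\{(r_h(\lambda)-d_h^k)_+,\ Q_h^k\},\qquad z_h^k=z_h^k(p^k),
$$
so that $j_h^k=\min\{r_h(p^k),d_h^k\}+z_h^k$. Put
$$
Z_\pm^k=\sum_{n_h=\pm1}z_h^k,\qquad G^k(\lambda)=\sum_hn_h\min\{r_h(\lambda),d_h^k\}+g^k(\lambda).
$$
Every summand of $G^k$ is nonincreasing, and $\|G^{k+1}-G^k\|_\infty\le\gamma^k$. The last equation in (12) becomes
$$
Z_+^k-Z_-^k+G^k(p^k)=0.
$$

For an incoming port, $z_h^k(\lambda)$ is nonincreasing in $\lambda$, and
$$
z_h^{k+1}(\lambda)\le z_h^k(\lambda)+|d_h^{k+1}-d_h^k|\qquad\text{whenever }\lambda\ge p^k. \tag{13}
$$
Indeed, if $r_h(\lambda)<d_h^k$, the left-hand side is at most $|d_h^{k+1}-d_h^k|$. Otherwise $r_h(p^k)\ge d_h^k$, so $Q_h^{k+1}\le Q_h^k$, and (13) follows again.

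*Step 1: the total excess is almost decreasing.* If $p^{k+1}\ge p^k$, then (13) gives $Z_+^{k+1}\le Z_+^k+\gamma^k$. If $p^{k+1}\le p^k$, then by symmetry $Z_-^{k+1}\le Z_-^k+\gamma^k$. In that case
$$
Z_+^{k+1}=Z_-^{k+1}-G^{k+1}(p^{k+1})\le Z_-^k-G^k(p^k)+2\gamma^k=Z_+^k+2\gamma^k .
$$
Hence $Y^k=Z_+^k+2\sum_{k\le l<m}\gamma^l$ is nonincreasing with values in $[0,2B]$. In particular $Z_+$ has variation at most $4B$, and by symmetry so has $Z_-$.

*Step 2: the part without excess.* All summands of $G^k$ are monotone in the same direction. The change of $\min\{r_h(p^k),d_h^k\}$ from $k$ to $k+1$ is therefore at most
$$
\gamma^k+|G^k(p^{k+1})-G^k(p^k)|\le2\gamma^k+|Z_+^{k+1}-Z_+^k|+|Z_-^{k+1}-Z_-^k|.
$$
These terms sum to at most $10B$. Since $0\le z_h^k\le\Lambda$, it remains to bound the total decrease of $z_h^k$ for a fixed incoming port $h$.

*Step 3: ordinary decreases.* If $p^{k+1}\ge p^k$, then (13) for the other incoming ports gives
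$$
z_h^k-z_h^{k+1}\le Z_+^k-Z_+^{k+1}+\gamma^k .
$$
If $p^{k+1}<p^k$ and $Q_h^{k+2}>0$, then
$$
z_h^{k+1}=(r_h(p^{k+1})-d_h^{k+1})_+\ge z_h^k-\gamma^k .
$$
These two cases contribute $O(B)$. Any other decrease occurs at an index with
$$
p^{k+1}<p^k,\qquad Q_h^{k+2}=0,\qquad z_h^k>0 .
$$
We call such indices *critical* and bound the sum of $z_h^k$ over them.

*Step 4: critical indices.* A *busy period* is a maximal run of indices with $Q_h>0$. A critical index is one of the last two indices of its busy period. The first and last busy periods thus contribute at most $4\Lambda$.

Let $k$ be critical in any other busy period. Let $i$ be the index just before this period and $i'$ the index just before the next one. Then $i<k<i'$. The queue grows at both $i$ and $i'$, so $r_h(p^l)<d_h^l$ for $l=i,i'$. With $b=z_h^k$ and $\Gamma=\sum_{i\le l<i'}\gamma^l$ we claim that
$$
b\le4\big(\Gamma+Y^i-Y^{i'}\big). \tag{14}
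$$

We may assume $b>4\Gamma$. Then $r_h(p^k)\ge d_h^k+b$, while $r_h(p^i)$ and $r_h(p^{i'})$ are below $d_h^k+b/4$. Choose $\lambda$ with $r_h(\lambda)=d_h^k+b/2$. By monotonicity,
$$
p^{k+1}<p^k<\lambda<\min\{p^i,p^{i'}\}.
$$
Let $a\le l<a'$ be the maximal run containing $k$ on which $p^l\le\lambda$. Then $i<a\le k$ and $k+2\le a'\le i'$.

On this run $r_h(p^l)\ge r_h(\lambda)\ge d_h^l+b/4$, so $Q_h$ does not increase. Hence $Q_h^a\ge b$ and $Q_h^{a'}=0$. This gives $z_h^a(\lambda)\ge b/4$ and $z_h^{a'}(\lambda)=0$. Apply (13) along the run to all other incoming ports. Since $p^a\le\lambda<p^{a'}$, we get
$$
Z_+^{a'}\le\sum_{n_{h'}=1}z_{h'}^{a'}(\lambda)\le\sum_{n_{h'}=1}z_{h'}^{a}(\lambda)-\frac b4+\Gamma\le Z_+^a-\frac b4+\Gamma .
$$
Finally, $Z_+^a-Z_+^{a'}\le Y^a-Y^{a'}\le Y^i-Y^{i'}$, which proves (14).

The intervals $[i,i')$ of different busy periods are disjoint, and each serves at most two critical indices. Summing (14) completes the proof. ∎

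**Corollary C.2.** *Let $p$ be given by (8). On a block with slab length $\tau$, put*
$$
j_h^k=\min\big\{r_h(p_h^k),\ (\hat D_h(t_{k+1})-\hat A_h(t_k))/\tau\big\}.
$$
*Then, with sums over the block,*
$$
\sum_k|j_h^{k+1}-j_h^k|\le C,\qquad \sum_k\ \max_{t_k\le t\le t_{k+1}}\big|\hat A_h(t)-\hat A_h(t_k)-(t-t_k)j_h^k\big|\le C\tau .
$$

*Proof.* Let the block be $[a,2a]$, so $\tau=a/m$, and drop the index $h$. By (5) and the properties of $c$, the function $\hat D$ is a minimum of functions with slope in $[0,\Lambda]$ and second derivative at most $C/a$. For the terms from the opposite port we use that $c(t,\pm\ell)$ is constant for $t\le\mu$. Thus $\hat D''\le C/a$ in distributions, and $\operatorname{TV}(\hat D';[a,2a])\le C$.

Write $r^k=r(p^k)$. By semiconcavity, the minimum of $\hat D(s)+r^k(t-s)$ over $[t_k,t]$ is within $C\tau^2/a$ of its value at one of the endpoints. Since $\hat A(t_k)\le\hat D(t_k)$, formula (6) gives, on slab $k$,
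$$
\hat A(t)-\hat A(t_k)=\min\{r^k(t-t_k),\ \hat D(t)-\hat A(t_k)\}-\xi^k(t),\qquad0\le\xi^k\le C\tau/m. \tag{15}
$$

Define $Q^k$ and $d^k$ by
$$
\tau Q^k=\hat D(t_k)-\hat A(t_k)-\xi^{k-1}(t_k),\qquad \tau d^k=\hat D(t_{k+1})-\hat D(t_k)+\xi^{k-1}(t_k),
$$
where $\xi^{k-1}$ is replaced by zero on the first slab of the block. Let $g^k$ be the average of $g_v$ over slab $k$. By (8) and (15), the relations (12) hold, with $Q^k,d^k\ge0$ and $\sum_k\gamma^k\le C$. Lemma C.1 gives the first bound.

For $t=t_k+\vartheta\tau$, the right-hand side of (15) equals $\tau\min\{\vartheta r^k,Q^k+\vartheta d^k\}$ up to an error $C\tau(1/m+\operatorname{osc}_k\hat D')$, where $\operatorname{osc}_k$ is the oscillation on slab $k$. These errors sum to at most $C\tau$.

If $r^k\le Q^k+d^k$, the last minimum equals $\vartheta j^k$. Otherwise it differs from $\vartheta j^k$ by at most $Q^k$. In that case $Q^{k+1}=0$, so $j^{k+1}\le d^{k+1}$ and
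$$
Q^k=j^k-d^k\le|j^{k+1}-j^k|+|d^{k+1}-d^k| .
$$
On the last slab we use $Q^k\le r^k\le\Lambda$ instead. Summation gives the second bound. ∎

## D Comparison of the two edge models

We fix one edge and arbitrary piecewise constant values $p_h$. Throughout this appendix $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ small depending on $\Lambda$. Extend $f$ to a $C^2$ function on $\mathbb R$ with the same bounds on $f''$. The symmetry $x\mapsto\ell-x$, $u\mapsto1-u$, $f(q)\mapsto f(1-q)$ exchanges the two ports.

**Comparison principle.** We call $-\partial_xZ$ the *density* of a function $Z$. A supersolution of (3) is *protected* at $x=\ell$ if its density there is strictly below the Dirichlet value. It is protected at $x=0$ if its density there is strictly above the Dirichlet value. For subsolutions the inequalities are reversed.

For a supersolution $Z$ and $\gamma>0$, the function $N-Z-\gamma t$ cannot have a maximum at a protected end after the initial time, because its $x$-derivative has the wrong sign. The same holds for subsolutions. Comparison therefore only has to be checked at the initial time and at unprotected ends.

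**Soft minima.** A *plane* is a function $b+tf(q)-qx$ with $b,q\in\mathbb R$. For planes $\psi_1,\dots,\psi_M$ with densities $q_i$, put
$$
W=-2\Lambda\varepsilon\log\sum_i\exp\Big(-\frac{\psi_i}{2\Lambda\varepsilon}\Big),\qquad\text{so that}\qquad \min_i\psi_i-2\Lambda\varepsilon\log M\le W\le\min_i\psi_i .
$$
Let $\langle\cdot\rangle$ be the average with weights proportional to $\exp(-\psi_i/2\Lambda\varepsilon)$. The density of $W$ is $\langle q\rangle$, and uniform concavity gives
$$
W_t-\varepsilon W_{xx}=\langle f(q)\rangle+\frac1{2\Lambda}\big\langle(q-\langle q\rangle)^2\big\rangle\le f(\langle q\rangle).
$$
So $W$ is a subsolution. This is a form of the Cole–Hopf superposition.

We may also let each $\psi_i$ be a maximum of planes, such as a translate of $c$. At a maximum point of $W-N-\gamma t$, replace each $\psi_i$ by a supporting plane at that point. This lowers $W$ and keeps its value at the point, so the comparison argument is unchanged.

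**Lemma D.1.** *Let $D_h=\mathcal D_h[A]$, where $A$ are the diffusive counts.*

*(a) $N(t,x)\le N(s,y)+c(t-s,x-y)+C\eta$ for all $s,t\in[0,T]$ and $x,y\in[0,\ell]$.*

*(b) $|N-\mathcal N[A]|\le C\eta$.*

*(c) For $t\in[t_k,t_{k+1}]$ and $r=r_h(p_h^k)$, we have $|A_h(t)-a_k(t)|\le C\eta$, where*
$$
a_k(t)=\min\Big\{A_h(t_k)+r(t-t_k),\ \min_{t_k\le s\le t}\big[D_h(s)+r(t-s)\big]\Big\}.
$$

*Proof.* Below, $\Gamma$ denotes a constant chosen large depending on $\Lambda$.

*(a) for $t\ge s$.* Put $\vartheta=t-s+\varepsilon$, $z_0=x+\varepsilon$, $z_1=\ell-x+\varepsilon$ and $b_i=2\Lambda\varepsilon/z_i$. Consider
$$
Z=N(s,y)+c(\vartheta,x-y)+\Gamma\varepsilon\log\frac\vartheta\varepsilon+2\Lambda\varepsilon\log\frac{(\ell+1)^2}{z_0z_1}.
$$
Its density is $q+b_0-b_1$, where $q$ is the maximizer in $c(\vartheta,x-y)$. The number $f'(q)$ has the sign of $x-y$ and modulus at most $|x-y|/\vartheta$. Hence $f'(q)(b_0-b_1)\le2\Lambda\varepsilon/\vartheta$. Also $b_0b_1\le C\varepsilon$. Therefore
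$$
\varepsilon Z_{xx}+f(-Z_x)\le\frac{\Lambda\varepsilon}\vartheta+\frac{b_0^2+b_1^2}{2\Lambda}+f(q)+\frac{2\Lambda\varepsilon}\vartheta-\frac{(b_0-b_1)^2}{2\Lambda}\le f(q)+\frac{\Gamma\varepsilon}\vartheta=Z_t .
$$
The upper bound on $Z_{xx}$ holds in the sense of semiconcavity, which suffices at a maximum of $N-Z$.

The density of $Z$ exceeds $1$ at $x=0$ and is negative at $x=\ell$, so both ends are protected. At $t=s$ we have $N\le Z$, because $-1\le N_x\le0$. Comparison gives the claim.

*(a) for $t<s$.* Here $c(t-s,x-y)=\max(y-x,0)$, so it suffices to prove
$$
N(s,y)\ge N(t,y)-C\eta\qquad(s>t). \tag{16}
$$
Since $N$ is $1$-Lipschitz in $x$, we may assume that $y$ has distance at least $\Gamma\eta$ from the ends. Let $W$ be the soft minimum of the two planes with densities $-\varepsilon$ and $1+\varepsilon$ that equal $N(t,y)$ at $(t,y)$. Then $W\le N$ at time $t$.

At $x=\ell$ the first plane has weight at most $\varepsilon/4$, so the density of $W$ exceeds $1$. Similarly, its density is negative at $x=0$. Both ends are protected. Thus $N(s,y)\ge W(s,y)\ge N(t,y)-C\varepsilon$.

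*(b)* The upper bound is (a). For the lower bound, take a grid of $O(1/\varepsilon)$ points $(s_i,y_i)$ on the parabolic boundary of $[0,T]\times[0,\ell]$, including the corners, with spacing at most $\varepsilon$. Put
$$
\psi_i=N(s_i,y_i)+c(t-s_i,x-y_i).
$$
For every function in the minima (5), some $\psi_i$ from the same side of the rectangle lies below it up to $C\eta$. On the lateral sides this follows from (16), by taking the preceding grid point. So the soft minimum $W$ of the $\psi_i$ satisfies $W\le N+C\eta$ on the parabolic boundary, and hence everywhere. Moreover $W\ge\mathcal N[A]-C\eta$.

*(c), upper bound.* By symmetry let $x_h=\ell$, and write $p=p_h^k$. Since $A_h\le D_h+C\eta$ by (a), it suffices to show that
$$
A_h(t)\le A_h(s)+r(t-s)+C\eta\qquad(t_k\le s\le t\le t_{k+1}).
$$
For $p\le\sigma$ this is (a). For $p>\sigma$, put $\vartheta=t-s+\varepsilon$ and use the supersolution
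$$
Z=A_h(s)+\max_{p-\varepsilon\le q\le1+\varepsilon}\big[\vartheta f(q)+q(\ell-x)\big]+\Lambda\varepsilon\log\frac\vartheta\varepsilon .
$$
Taking $q=1$ shows that $Z\ge N$ at time $s$. Its density at $x=\ell$ is $\max\{p-\varepsilon,\sigma\}<p$. Its density at $x=0$ is $1+\varepsilon$, because $\vartheta\le\ell/(2\Lambda)$. Both ends are protected, and evaluating $Z$ at $x=\ell$ gives the claim.

*(c), lower bound.* Fix $t_*$ in the slab. Put $a_*=a_k(t_*)$ and $q=\max\{p,\sigma\}$, so $r=f(q)$. On $[t_k,t_*]\times[0,\ell]$ consider the planes
$$
P=a_*-\Gamma\eta+f(q+\varepsilon)(t-t_*)+(q+\varepsilon)(\ell-x),\qquad
P'=A_h(t_k)+f(\sigma)(t-t_k)+\sigma(\ell-x).
$$
Let $W$ be the soft minimum of $P$, $P'$ and those $\psi_i$ from (b) with $s_i=0$ or $y_i=0$. We check the three sides.

At $x=\ell$, the definition of $a_*$ shows that $P'$ and these $\psi_i$ are at least $a_*-r(t_*-t)$. They thus exceed $P$ by at least $\Gamma\eta-C\varepsilon$. For large $\Gamma$ their total weight is at most $\varepsilon/4$. The density of $W$ is then at least $(q+\varepsilon)(1-\varepsilon/4)>p$, so this end is protected.

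At $x=0$ we have $W\le N+C\eta$, as in (b).

At $t=t_k$ we have $W\le\min\{I,F_{\bar h}\}+C\eta$, again as in (b). Furthermore, (4) and (a) give, for every $s\in[0,T]$,
$$
A_h(s)+c(t_k-s,x-\ell)\ge A_h(s)+f(\sigma)(t_k-s)_++\sigma(\ell-x)\ge P'(t_k,x)-C\eta .
$$
Hence also $W\le F_h+C\eta$ at $t=t_k$. By (b), $W\le N+C\eta$ there.

Comparison now yields $A_h(t_*)\ge W(t_*,\ell)-C\eta\ge a_*-C\eta$. ∎

The next lemma uses Monge's classical exchange argument.

**Lemma D.2.** *Let $X,Y$ be compact intervals, and let $k:X\times Y\to\mathbb R\cup\{\infty\}$ be lower semicontinuous with $k(\xi,\cdot)\not\equiv\infty$. Assume that*
$$
k(\xi,y)+k(\xi',y')\le k(\xi,y')+k(\xi',y)\qquad(\xi\le\xi',\ y\le y'). \tag{17}
$$
*For continuous $a$ put $\mathcal Ta(\xi)=\min_y[a(y)+k(\xi,y)]$. Then*
$$
\|\mathcal Ta'-\mathcal Ta\|_\infty\le\|a'-a\|_\infty,\qquad \operatorname{TV}(\mathcal Ta'-\mathcal Ta)\le\operatorname{TV}(a'-a).
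$$

*Proof.* Put $\delta=a'-a$ and $\Delta=\mathcal Ta'-\mathcal Ta$. Let $y(\xi)$ and $y'(\xi)$ be minimizers for $a$ and $a'$. Then $\delta(y'(\xi))\le\Delta(\xi)\le\delta(y(\xi))$, which gives the first claim.

Let $\xi_1<\xi_2$. If $y'(\xi_2)\le y(\xi_1)$, exchanging these two minimizers by (17) gives $\Delta(\xi_1)\le\Delta(\xi_2)$. So $\Delta(\xi_1)>\Delta(\xi_2)$ forces $y(\xi_1)<y'(\xi_2)$. Likewise, $\Delta(\xi_1)<\Delta(\xi_2)$ forces $y'(\xi_1)<y(\xi_2)$.

The variation of $\Delta$ can be computed along increasing sequences $\xi_i$ on which $\Delta$ strictly alternates. Choose $y(\xi_i)$ at the peaks and $y'(\xi_i)$ at the troughs. These points increase, and $\delta$ varies at least as much along them. ∎

We use two instances. The first is the running minimum $\mathcal Ta(t)=\min_{s\le t}a(s)$, where $k$ is $0$ for $s\le t$ and $\infty$ otherwise.

In the second, $X$ and $Y$ are non-overlapping arcs of the boundary of a rectangle, oriented in opposite senses, and $k(\xi,y)=c(\xi-y)$. The segments from $y'$ to $\xi$ and from $y$ to $\xi'$ meet. Splitting them at a common point gives (17), since $c$ is homogeneous and subadditive.

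**Proposition D.3.** *For each port $h$ and each $0<t\le T$,*
$$
\sum_k\ \max_{t_k\le s\le t_{k+1}}\big|(A_h-\hat A_h)(s)-(A_h-\hat A_h)(t_k)\big|\le Cn_\beta\,\eta, \tag{18}
$$
$$
\|u^\varepsilon(t)-\hat u(t)\|_{L^1}\le\frac{C\log m}{\sqrt t}\Big(\frac1m+m\eta\Big). \tag{19}
$$

*Proof.* Call a continuous function on an interval *negligible* if it is uniformly within $C\eta$ of a continuous function of total variation at most $Cn_\beta\eta$. Up to a change of $C$, this property is preserved under sums and under joining adjacent intervals. By Lemma D.2, if $a'-a$ is negligible, then so is $\mathcal Ta'-\mathcal Ta$.

*Step 1: from $D_h$ to $A_h$.* Put $R(t)=\int_0^tr_h(p_h)$. Let $E$ be piecewise linear on the grid, with
$$
E(0)=0,\qquad E(t_{k+1})-E(t_k)=A_h(t_{k+1})-a_k(t_{k+1}).
$$
By Lemma D.1(c), each increment is $O(\eta)$, so $\operatorname{TV}(E)\le Cn_\beta\eta$. Induction on $k$ gives the exact identity
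$$
(A_h-R-E)(t_k)=\min\Big\{A_h(0),\ \min_{l<k}\ \min_{t_l\le s\le t_{l+1}}\big[D_h(s)-R(s)-E(t_l)\big]\Big\}.
$$
We have $|A_h(0)-D_h(0)|\le C\eta$. One more use of Lemma D.1(c) therefore shows that
$$
A_h(t)=R(t)+E(t)+\min_{s\le t}\,(D_h-R-E)(s)+O(\eta).
$$
On the other hand, (6) reads $\hat A_h(t)=R(t)+\min_{s\le t}(\hat D_h-R)(s)$. So if $D_h-\hat D_h$ is negligible on $[0,t_*]$, then so is $A_h-\hat A_h$.

*Step 2: from $A_{\bar h}$ to $D_h$.* For $t\le t_*$, restrict the times $s$ in $\mathcal D_h$ to $s\le(t_*-\mu)_+$. This leaves $\hat D_h$ unchanged and, by (16), changes $D_h$ by at most $C\eta$. The remaining source points form an arc made of the initial segment and part of the opposite side. The two sets of data agree on the initial segment. Hence, if $A_{\bar h}-\hat A_{\bar h}$ is negligible on $[0,(t_*-\mu)_+]$, then $D_h-\hat D_h$ is negligible on $[0,t_*]$.

Alternate Steps 2 and 1 for both ports. After at most $\lceil\Lambda^3\rceil$ rounds, $A_h-\hat A_h$ is negligible on $[0,T]$. This implies (18).

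*Step 3: the densities.* Fix $t$. Restricting the sources in $\mathcal N$ to $s\le t$ again costs at most $C\eta$. Apply Lemma D.2 to the parabolic boundary and the top of $[0,t]\times[0,\ell]$. Together with Lemma D.1(b), it shows that
$$
\varphi=N(t,\cdot)-\mathcal N[\hat A](t,\cdot)
$$
is negligible on $[0,\ell]$. Its derivative is $\varphi'=\hat u(t)-u^\varepsilon(t)$.

The properties of $c$ give $\partial_x^2\mathcal N[\hat A]\le C(1/t+1/d)$. So $\hat u$, like $u^\varepsilon$, satisfies the variation bound of Lemma A.1(a).

Divide the edge into $M=\lceil m\sqrt{\Lambda/t}\,\rceil$ equal intervals. The two outer ones contribute at most $2\ell/M$ to $\|\varphi'\|_{L^1}$. On each other interval $S$ use
$$
\int_S|\varphi'|\le\Big|\int_S\varphi'\Big|+|S|\operatorname{TV}(\varphi';S).
$$
Summation gives
$$
\|\varphi'\|_{L^1}\le C(n_\beta+M)\eta+\frac CM\Big(\frac1t+\log M+\varepsilon M\Big).
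$$
Since $n_\beta\le Cm\log m$ and $M\ge m$, this proves (19). ∎

## E Proofs of Theorems 4.2 and 5.1 and of Proposition 5.2

*Proof of Theorem 4.2.* For $\varepsilon>\varepsilon_0$ the claim is trivial, since all densities lie in $[0,1]$. Let $\varepsilon\le\varepsilon_0$, and let $\hat\kappa_v^k$ be (7) with $\hat A$ in place of $A$. On a block, subtracting a multiple of (8) gives
$$
\hat\kappa_v^k(t)=\sum_{h\in H_v}n_h\big[\hat A_h(t)-\hat A_h(t_k)-(t-t_k)j_h^k\big]+\int_{t_k}^t\big[g_v(s,p_v^k)-g^k(p_v^k)\big]\,ds,
$$
where $g^k$ is the slab average of $g_v$. By Corollary C.2 and the variation bound on the rates, the maxima of $|\hat\kappa_v^k|$ sum to at most $C\tau$ on a block with slab length $\tau$. The first slab contributes at most $Ct_1$. The total is therefore at most $C/m$.

By (18), $\mathcal L(p)\le C/m+Cn_\beta\eta$. Theorem 4.1 and the inequality $\sqrt{\varepsilon/m}\le1/m+\varepsilon$ give the bound for $\rho^\varepsilon-u^\varepsilon$. Adding (19) gives the bound for $\rho^\varepsilon-\hat u$. ∎

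*Proof of Theorem 5.1.* The quantity $\eta$ increases with $\varepsilon$. For $\varepsilon'\le\varepsilon$, apply Theorem 4.2 to both coefficients with the same $m=\lceil\max\{4\Lambda^3,\eta^{-1/2}\}\rceil$. This gives
$$
\|\rho_e^\varepsilon(t)-\rho_e^{\varepsilon'}(t)\|_{L^1}\le C\sqrt{\eta/t}\,\log(3/\varepsilon).
$$
So the limit $\rho^0$ exists and satisfies the first estimate. Letting $\varepsilon\to0$ in Theorem 4.2 with $m$ fixed gives the second.

For the last claim, put $\hat N=\mathcal N[\hat A]$. These functions are Lipschitz uniformly in $m$. At an interior point of differentiability, a $C^1$ solution from (5) touches $\hat N$ from above. Hence $\partial_t\hat N=f(\hat u)$ almost everywhere. Moreover $\hat N(t,x_h)=\hat A_h(t)$, because $\hat A_h\le\hat D_h$ and $0\le\hat A_h'\le f(\sigma)$.

As $m\to\infty$, the functions $\hat N$ converge uniformly to the count of $\rho^0$. The weak flux trace at $h$ is thus the weak limit of $\hat A_h'$. By Corollary C.2, on each block it is also the weak limit of the step functions $j_h^k$. These take values in $[0,\Lambda]$ and have variation at most $C$. The interval $[t,T]$ meets at most $2+\log_2(T/t)$ blocks, and lower semicontinuity of the variation completes the proof. ∎

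*Proof of Proposition 5.2.* Keep the initial density fixed. For a diffusion coefficient $\varepsilon'$, let $\tilde\rho^{\varepsilon'}$ be the solution on the whole line with the same periodic data.

Apply (9), with $|b|\le1$, to $z=|\rho^{\varepsilon'}-\tilde\rho^{\varepsilon'}|$. Test it with $\zeta=\chi(x)/\cosh((x-2)/\varepsilon')$, where $\chi\in C_c^\infty(0,4)$ is a cutoff equal to one on $[0.1,3.9]$. This gives
$$
\frac{d}{dt}\int\zeta z\le\frac2{\varepsilon'}\int\zeta z+C\exp(-1.9/\varepsilon').
$$
At $t=1/2$ it follows that $\int_{1.5}^{2.5}z\le C\exp(-0.4/\varepsilon')$. It therefore suffices to compare the whole-line solutions on $[1.5,2.5]$.

By scaling,
$$
1-2\tilde\rho^\varepsilon=\sqrt\varepsilon\,W(t,x/\sqrt\varepsilon),\qquad 1-2\tilde\rho^0=\sqrt\varepsilon\,W_0(t,x/\sqrt\varepsilon).
$$
Here $W_t+WW_y=W_{yy}$, the function $W_0$ solves the inviscid Burgers equation, and both start from $\sin y$. The function $W_0$ is smooth for $t<1$ and conserves its $L^2$ norm over a period. The corresponding norm of $W$ strictly decreases. Hence $|W-W_0|(1/2,\cdot)$ has a positive mean that does not depend on $\varepsilon$. Integrating over $[1.5,2.5]$ gives the lower bound for small $\varepsilon$. ∎
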